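# Removing trends and jumps from a Gaussian time series in total variation by multiscale tight differencing

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference-based methods protect one statistic at a time against a time-varying mean. We ask when the mean can be removed once, for all statistics. The data are $n$ values of an unknown mean plus stationary Gaussian noise. The unknown spectral density is bounded away from zero, and the autocovariances have a bounded $q$th absolute moment for a known $q\ge1$.

We construct a randomized transformation whose output has the law of the noise, up to a vanishing total variation error. It removes $o(n^{q/(2q+1)}/\log^2n)$ jumps of arbitrary size and spacing, whereas no transformation can remove a constant multiple of $n^{q/(2q+1)}$ jumps. A fixed Hölder ball of trends with exponent $\alpha\le1$ is removable if and only if $\alpha>1/4+1/(4q)$. Below these thresholds, any test, estimator or confidence set designed for mean-zero noise can be applied to the output without changing its asymptotic distribution. We also show that removability is strictly stronger than first-order robustness of spectral estimation at every frequency.

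## 1 Introduction

Differencing allows serial dependence to be studied without first fitting a trend. Its usual cost is that each downstream method needs a new analysis, and often a new kernel or a new critical value. This article asks a more basic question: can the mean be taken out of the data once, so that every method for mean-zero noise remains valid and loses no efficiency? For Gaussian noise the answer is yes up to a threshold and no beyond it. We locate this threshold exactly for smooth trends, and within a factor $\log^2n$ for jumps.

Let $X_i=\mu_i+Z_i$ for $i=1,\ldots,n$, where $\mu$ is deterministic and $\{Z_i\}$ is a centred stationary Gaussian process with autocovariances $\gamma_k$. Put $f(\omega)=\sum_k\gamma_ke^{\mathrm ik\omega}$, so that the long-run variance is $v=f(0)$. Throughout, $q\ge1$ and $M>1$ are fixed, and
$$
f\in\mathcal F=\Big\{f:\ f\ge 1/M,\ \ \sum_{k\in\mathbb Z}(1+|k|)^q|\gamma_k|\le M\Big\},\qquad \ell=n^{1/(2q+1)}.
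$$
Here $\ell$ is the order of the optimal bandwidth, and $\ell^{-q}$ is the usual estimation rate. Write $P_{f,\mu}$ for the law of $X=(X_1,\ldots,X_n)$. For a class $\mathcal M$ of means, define
$$
\delta_n(\mathcal M)=\inf_{\mathcal T}\ \sup_{f\in\mathcal F,\ \mu\in\mathcal M}\ \mathrm{TV}\big(\mathcal TP_{f,\mu},\,P_{f,0}\big),
$$
where $\mathcal T$ ranges over randomized transformations of $X$. This is Le Cam's deficiency of the observed series relative to the noise series. We call $\mathcal M$ *removable* if $\delta_n(\mathcal M)\to0$.

Earlier work falls into three groups.

1. *Known mean.* Golubev, Nussbaum and Zhou (2010) showed that a centred Gaussian series is asymptotically equivalent to a white noise model with drift $\log f$.

2. *Unknown smooth mean.* Carter (2007) separated the information about the mean from that about the variance when the errors are independent. Carter (2009) treated correlated errors that are whitened by a wavelet transform. Wang, Brown, Cai and Levine (2008) determined how a rough mean affects variance estimation under independence.

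3. *Unknown mean with jumps.* Here the results concern particular statistics. These include long-run variances (Wu and Zhao, 2007; Chan, 2022; McGonigle and Cho, 2023), variances and autocovariances (Tecuapetla-Gómez and Munk, 2017; Hao, Niu and Xiao, 2023), and portmanteau tests (Liu et al., 2025).

Our starting point is Wang and Chan (2026), who shorten the differencing lag to the bandwidth and call this tight differencing. Their noise may be nonlinear and non-Gaussian. Suppose the mean has a trend with Lipschitz constant $\mathcal C$, and $\mathcal J$ jumps of size at most $\mathcal S$ separated by gaps of order at least $\ell$. They show that the leading mean squared error of their long-run variance estimator is unaffected if
$$
\mathcal S^2\mathcal J=o\{n^{(q-1)/(2q+1)}\},\qquad \mathcal C^2=o\{n^{(3q-1)/(2q+1)}\}. \tag{1.1}
$$

This article has three main contributions, all for Gaussian noise with $f\in\mathcal F$.

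(i) An explicit transformation removes every mean satisfying (1.1). It also removes $o(n^{q/(2q+1)}/\log^2n)$ further jumps with no condition on their sizes or gaps; see Theorem 4.1.

(ii) No transformation can improve the exponent for jumps or the condition on the trend; see Theorem 4.2.

(iii) Some classes of means are negligible for kernel estimation at every frequency and yet are not removable; see Theorem 4.3. So contribution (i) is not a formal consequence of bounds on estimation error.

## 2 Motivation

### 2.1 Measuring the variability of the mean

We measure the mean by a capped sum of its increments and by the size of its lagged differences.

**Definition 2.1.** Fix $\beta\in(1/4,1]$. For $J,D\ge0$, possibly depending on $n$, let $\mathcal M(J,D)$ consist of all $\mu=s+c$ such that
$$
\sum_{i=2}^n\min\{1,\ \ell^{1/2}|s_i-s_{i-1}|\}\le J,\qquad
\sum_{i=1}^{n-h}(c_{i+h}-c_i)^2\le D\,(h/\ell)^{2\beta}\quad(1\le h\le\ell).
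$$

**Example 2.1 (Jumps and bounded variation).** A step sequence with at most $J$ jumps lies in $\mathcal M(J,0)$, whatever their sizes and locations. A sequence with total variation at most $V$ lies in $\mathcal M(V\ell^{1/2},0)$.

**Example 2.2 (Hölder trends).** Suppose $\mu_i=c(i/n)$ and $|c(t)-c(t')|\le C|t-t'|^\beta$. Then $\mu\in\mathcal M(0,D)$ with $D=C^2\ell^{2q+1-4\beta q}$.

**Example 2.3 (The class of Wang and Chan).** With gaps of order at least $\ell$ and $h\le\ell$, a lag-$h$ difference contains a bounded number of jumps, and each jump enters at most $h$ differences. Their means therefore lie in $\mathcal M(0,D)$ with $\beta=1/2$ and $D\lesssim\ell\mathcal S^2\mathcal J+\mathcal C^2\ell^2/n$. Condition (1.1) gives $D=o(\ell^q)$.

### 2.2 Where the threshold comes from

The following argument is only heuristic. A spectral bump of width $1/\ell$ and height $\ell^{-q}$ is barely detectable, and its total energy in the sample is $n\ell^{-q-1}=\ell^q$. A short excursion of the mean escapes detection if its energy is of order one. About $\ell^q$ such excursions can thus imitate the bump, and below this number one may hope to remove the mean.

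Subtracting an estimate of $\mu$ leaves the undetectable excursions in the data. We therefore go further: we keep only the energy in each of a set of frequency bins, and we simulate everything else afresh. The bins must be narrow enough to retain the information about $f$, and wide enough to dilute what is left of the mean. Bins equally spaced in $\omega^2$ meet both requirements.

## 3 Multiscale tight differencing

Let $\kappa=\kappa_n\to0$ with $\kappa\ge1/\log n$. Let $K$ be the power of two in $[\kappa\ell^{2q},2\kappa\ell^{2q})$. Put
$$
\lambda=10(M\log n)^{1/2},\qquad \tau(x)=\max\{-\lambda,\min(x,\lambda)\}.
$$
For complex arguments, $\tau$ acts separately on the real and imaginary parts.

### 3.1 Folding

Let $m=\lceil(n+\log n)/2\rceil$ and $r=2m-n$. For $\varepsilon=\pm1$, define
$$
Y^\varepsilon_t=(X_t+\varepsilon X_{t+m})/\sqrt2\quad(t\le m-r),\qquad Y_t^\varepsilon=0\quad(m-r<t\le m).
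$$
Put $\omega_j=\pi j/m$, and write $\hat x(j)=m^{-1/2}\sum_{t=1}^mx_te^{-\mathrm i\omega_jt}$ for $x\in\mathbb R^m$. The half $Y=Y^\varepsilon$ is analysed at the indices $j$ with $(-1)^j=\varepsilon$. Once a half is fixed, all sums over $j$ are restricted to these indices.

### 3.2 Trimmed differences

Halve $\{1,\ldots,m\}$ repeatedly, as evenly as possible, until there are $K$ batches $I_1,\ldots,I_K$. Denote their first elements by $t_k$ and the batch means of $Y$ by $\bar Y_k$. Put $h_\nu=2^{-\nu}m/K$. The differences of level $0$ are
$$
y_k=h_0^{1/2}(\bar Y_k-\bar Y_{k-1}),\qquad \bar Y_0=\varepsilon\bar Y_K.
$$

Now continue halving. An interval $I$ that is split in the $\nu$th further round gives a difference $y_I=\langle Y,\psi_I\rangle$ of level $\nu$. Here $\psi_I$ is the Haar vector: it is supported on $I$, is constant on each half, and has zero sum and unit norm. Every difference of level $\nu$ compares two adjacent batches of length about $h_\nu$, so it is tight at its own scale.

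Index all $m$ differences by $a$. Summation by parts and $e^{-\mathrm i\omega_jm}=\varepsilon$ give $\hat Y(j)=\sum_ay_a\varphi_a(j)$ for $0<j<2m$, where
$$
\varphi_I(j)=\hat\psi_I(j),\qquad \varphi_k(j)=\frac{e^{-\mathrm i\omega_jt_k}}{(mh_0)^{1/2}(1-e^{-\mathrm i\omega_j})}.
$$
The trimmed Fourier coefficients are
$$
\tilde Y_j=\sum_a\tau(y_a)\varphi_a(j).
$$
On the Haar levels, this keeps the residual of soft thresholding (Donoho and Johnstone, 1994).

### 3.3 Pilot estimation and regeneration

Fix a smooth function $W$ supported on $[1,2]$, with $\int W=1$ and $\int u^pW(u)\,du=0$ for $p=1,\ldots,\lceil q\rceil$. The *pilot* computed from one half is
$$
\hat f(\omega)=\frac{2\pi\ell}{m}\sum_{0<j<2m}W\{\ell(\omega_j-\omega)\}\,|\tilde Y_j|^2,\qquad\omega\in[0,\pi]. \tag{3.1}
$$
It is replaced by the constant $1$ if it is not everywhere positive.

Divide the indices $K\le j<m$ of a half into bins
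$$
B_b=\{j:K\sqrt b\le j<K\sqrt{b+1}\},\qquad b=1,2,\ldots,
$$
merging the last, incomplete bin with its predecessor. Their sizes satisfy
$$
d_b\asymp K/\sqrt b\gtrsim K^2/m\asymp\kappa^2\ell^{2q-1}. \tag{3.2}
$$
Let $F_b$ be the unitary discrete Fourier transform on $\mathbb C^{d_b}$. Given a positive function $g$, we *regenerate* a half as follows.

1. For each bin, compute the radius $\rho_b=\big\|\tau\big[F_b\{\tilde Y_jg(\omega_j)^{-1/2}\}_{j\in B_b}\big]\big\|_2$, where $\tau$ acts coordinatewise.
2. Draw independent vectors $\Theta_b$, uniform on the unit sphere of $\mathbb C^{d_b}$. Set $\xi_j^*=g(\omega_j)^{1/2}\rho_b\Theta_{b,j}$ for $j\in B_b$.
3. For $0\le j<K$ and $j=m$, draw independent centred Gaussian variables $\xi^*_j$ with $E|\xi_j^*|^2=g(\omega_j)$. They are real for $j\in\{0,m\}$ and circular complex otherwise.

Put $\xi^*_{2m-j}=\overline{\xi_j^*}$. The second trimming in step 1 matters because many small jumps can combine into a narrow-band oscillation.

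**Definition 3.1.** Regenerate the half $\varepsilon=1$, using the pilot from $Y^{-1}$. Then regenerate the half $\varepsilon=-1$, using the pilot (3.1) computed from the coefficients $\xi_j^*$ just produced. The output is
$$
X^*_t=(2m)^{-1/2}\sum_{j=0}^{2m-1}\xi_j^*e^{\mathrm i\omega_jt},\qquad t=1,\ldots,n,
$$
where this sum runs over both halves.

The construction uses only $q$, $M$, $W$ and $\kappa$. It does not estimate the number or the locations of the jumps. The two-stage use of pilots follows Nussbaum (1996). Simulating afresh given nearly sufficient statistics also underlies Carter (2007) and Axelrod et al. (2024).

## 4 Asymptotic theory

### 4.1 Removability

**Theorem 4.1 (Removal of the mean).** Let $q\ge1$, $M>1$ and $\beta\in(1/4,1]$. If $J\log^2n+D=o(\kappa^4\ell^q)$, then
$$
\sup_{f\in\mathcal F}\ \sup_{\mu\in\mathcal M(J,D)}\mathrm{TV}\{\mathrm{law}(X^*),\ \mathrm{law}(Z_1,\ldots,Z_n)\}\to0 .
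$$
In particular, $\mathcal M(J,D)$ is removable whenever $J\log^2n+D=o(\ell^q)$.

The proof is in §A. For the last statement, take $\kappa=\max(\zeta^{1/5},1/\log n)$ with $\zeta=(J\log^2n+D)/\ell^q$. Three points deserve comment.

(i) By Example 2.3, the theorem covers all means satisfying (1.1).

(ii) For jumps of fixed size and $q=2$, condition (1.1) allows $o(n^{1/5})$ separated jumps. Theorem 4.1 allows $o(n^{2/5}/\log^2n)$ arbitrary ones. For $q=1$, condition (1.1) excludes even one jump of fixed size, while the theorem allows $o(n^{1/3}/\log^2n)$.

(iii) Means with uniformly bounded total variation are removable for every $q\ge1$.

### 4.2 Limits of removability

**Theorem 4.2 (Impossibility).** Let $q\ge1$, $M>1$, $\eta>0$ and $\alpha\in(0,1]$. Then $\liminf_n\delta_n(\mathcal M)>0$ for each of the following classes $\mathcal M$:

(a) step sequences with at most $\eta\ell^q$ jumps, even if the jumps are at least $\ell$ apart;

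(b) sequences with total variation at most $\eta\ell^{q-1/2}$;

(c) sequences $c(i/n)$, where $c$ is $\alpha$-Hölder with a constant $C$ such that $C^2\le\eta\ell^{4\alpha q-q-1}$.

Moreover, $\mathcal M(J,D)$ is removable only if $J+D=o(\ell^q)$.

The proof is in §B.1. Together with Example 2.2, the two theorems give an exact criterion for trends.

**Corollary 4.1.** For $\alpha\in(1/4,1]$, the $\alpha$-Hölder ball of radius $C_n$ is removable if and only if
$$
C_n^2=o\{n^{(4\alpha q-q-1)/(2q+1)}\}.
$$
For $\alpha\in(0,1]$, a ball of fixed positive radius is removable if and only if $\alpha>1/4+1/(4q)$.

At $\alpha=1$ this is the trend condition in (1.1). That condition, derived for one estimator, is thus the exact limit for removal by any method. As $q\to\infty$, the critical exponent tends to $1/4$, the value at which a Hölder mean begins to affect root-$n$ variance estimation under independence.

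### 4.3 Removability is stronger than robust estimation

Suppose only that $\|\mu\|_2^2\le R_n$. A lag-window estimator of $f(\omega)$ with a bounded, compactly supported kernel and bandwidth of order $\ell$ is a quadratic form in $X$ with operator norm $O(\ell/n)$. The mean changes it by $O_p\{\ell(R_n+R_n^{1/2})/n\}$. This is $o_p(\ell^{-q})$ at every frequency if $R_n=o(n^{q/(2q+1)})$.

**Theorem 4.3 (Unstructured means).** Let $q\ge1$, $M>1$ and $\eta>0$. For $\mathcal M=\{\mu:\|\mu\|_2^2\le\eta n^{(2q-1)/(4q)}\}$, we have $\liminf_n\delta_n(\mathcal M)>0$.

The proof is in §B.2. Since $(2q-1)/(4q)<q/(2q+1)$, this class is negligible for all the estimators just described, yet it cannot be removed. Theorem 4.1 therefore relies on the structure of jumps and trends, and not only on the energy that survives trimming.

**Remark 4.1 (Scope).** A factor $\log^2n$ separates the sufficient and necessary conditions on $J$, and we have not closed this gap. The proofs use Gaussianity in an essential way. The results are asymptotic, and the constant in $\lambda$ was chosen for convenience in the proof. The output $X^*$ is intended for inference about the noise, not about $\mu$.

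## 5 Applications

This section assumes the conditions of Theorem 4.1.

### 5.1 Estimation and testing

For any statistic $S$, the laws of $S(X^*)$ and $S(Z_1,\ldots,Z_n)$ differ by $o(1)$ in total variation, uniformly in $f$, $\mu$ and $S$. Since $0\in\mathcal M(J,D)$, we obtain the following.

**Corollary 5.1.** For any decision problem about $f$ with loss in $[0,1]$, the minimax risk over $\mathcal F\times\mathcal M(J,D)$ differs by $o(1)$ from the minimax risk over $\mathcal F$ with a known mean. The error is uniform over decision problems.

For example, the white noise test of Hong (1996), applied to $X^*$ with its usual critical value, has asymptotically the size and power that it has on the unobserved noise. The same transfer applies to data-driven bandwidths, prewhitened estimators, confidence bands and bootstrap procedures. An estimator of $v$ computed from $X^*$ can also studentize a stationarity test computed from $X$. Its limiting distribution is then the same under every alternative in $\mathcal M(J,D)$ as under the null.

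### 5.2 White noise approximation

Golubev, Nussbaum and Zhou (2010, Theorems 1.1–1.2) consider spectral densities that are bounded away from zero and bounded in both the Sobolev space $W^\alpha$ and the Besov space $B^\alpha_{6,6}$, for some $\alpha>1/2$. They show that the centred series is then asymptotically equivalent to observing
$$
dU(\omega)=\log f(\omega)\,d\omega+2\pi^{1/2}n^{-1/2}\,d\mathbb B(\omega),\qquad\omega\in[-\pi,\pi],
$$
where $\mathbb B$ is a Brownian motion. The class $\mathcal F$ is bounded in $C^1$, so it satisfies their conditions. By Theorem 4.1, the process $U$ can be simulated from $X$ with vanishing total variation error, although the mean is unknown and discontinuous.

## A Proof of Theorem 4.1

Constants implied by $\lesssim$ depend only on $q$, $M$, $\beta$ and $W$. All limits are uniform in $f$ and $\mu$, and $n$ is large. Put
$$
J'=J\kappa^{-1/2}+r+1,\qquad \Gamma=J'\log^2n+D/\kappa^2 .
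$$
The hypothesis gives $\Gamma=o(\kappa^2\ell^q)$. By (3.2) and $q\ge1$,
$$
\Gamma^2/K\to0,\qquad \Gamma/\min_bd_b\to0. \tag{A.1}
$$

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathrm{TV}\le H$, that $H^2\le2\,\mathrm{TV}$, and that $H^2$ is subadditive over products. We use three further standard facts.

**(F1)** If the eigenvalues of $\Sigma$ and $\Sigma'$ lie in a fixed compact subset of $(0,\infty)$, then $\mathrm{TV}\{N(0,\Sigma),N(0,\Sigma')\}\lesssim\|\Sigma-\Sigma'\|_F$.

**(F2)** For $d>4$, we have $H^2(\chi_d^2,\chi^2_d+x)\le x^2/\{8(d-4)\}$. This holds because the Fisher information for location is $1/\{2(d-4)\}$.

**(F3)** The large sieve (Montgomery and Vaughan, 1973): if the points $x_t$ are $\delta$-separated modulo one and $j$ runs over $R$ consecutive integers, then
$$
\sum_j\Big|\sum_tu_te^{2\pi\mathrm ijx_t}\Big|^2\le(R+\delta^{-1})\sum_t|u_t|^2 .
$$

### A.1 Reduction to two independent halves

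We use the periodic embedding of Golubev, Nussbaum and Zhou (2010). Let $Z^\circ$ be the centred Gaussian process of period $2m$ with autocovariances $\sum_l\gamma_{k+2ml}$. Its covariance matrix over one period has eigenvalues $f(\omega_j)$.

For $|k|<n$, the covariance error $D_k=\sum_{l\ne0}\gamma_{k+2ml}$ satisfies $|D_k|\le M/(n-|k|)$ and $\sum_{|k|<n}|D_k|\le2M/r$. Hence
$$
\sum_{|k|<n}(n-|k|)D_k^2\le2M^2/r\to0 .
$$
By (F1), we may replace $Z$ by $(Z^\circ_1,\ldots,Z_n^\circ)$ in both the data and the target.

Put $Z_t^\varepsilon=(Z_t^\circ+\varepsilon Z^\circ_{t+m})/\sqrt2$. For $(-1)^j=\varepsilon$, the variable $\xi_j=\hat Z^\varepsilon(j)$ is the $j$th Fourier coefficient of $Z^\circ$. The variables $\xi_0,\ldots,\xi_m$ are independent, with $E|\xi_j|^2=f(\omega_j)$. Since $Y^\varepsilon$ depends on the noise only through $Z^\varepsilon$, the halves are independent. It suffices to show that $(\xi_j^*)$ is close in law to $(\xi_j)$.

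### A.2 The effect of trimming

Fix a half and write $Z$ for $Z^\varepsilon$. Let $z_a$ be the differences of $Z$, and put $\Omega_1=\{\max_a|z_a|\le\lambda/2\}$. If all the variances $E|\xi_j|^2$ are at most $3M$, then $\mathrm{var}(z_a)\le9M$, so $P(\Omega_1)\to1$.

Call $g\in C^1[0,\pi]$ *admissible* if $|g-f|\le1/(2M)$ and the variation of $g$ over the frequency span of each bin is at most one. Fix $\gamma$ with $1/2<\gamma<\min(1,2\beta)$.

**Lemma A.1.** There is a deterministic orthonormal family $\mathcal X\subset\mathbb R^m$, and there are sequences $e'$ and $e''$ that are functions of $\{\langle Z,\chi\rangle:\chi\in\mathcal X\}$, with the following properties. Write $e=e'+e''$.

(i) On $\Omega_1$, $\tilde Y_j=\xi_j+e_j$ for $0<j<2m$.

(ii) $|\mathcal X|\lesssim\Gamma$, and $\sum_{\chi\in\mathcal X}|\hat\chi(j)|^2\lesssim\Gamma/j$ for $K\le j\le m$.

(iii) $\sum_{K\le j\le m}|e'_j|^2\lesssim\Gamma$, and $\sum_{R\le j\le m}|e''_j|^2\lesssim\Gamma(K/R)^\gamma$ for $R\ge K$.

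(iv) For admissible $g$, $\|F_b\{e'_jg(\omega_j)^{-1/2}\}_{j\in B_b}\|_1\lesssim\Gamma/(\lambda\sqrt b)$.

*Proof.* **Marked differences.** Split $s$ into a step sequence carrying the increments larger than $\ell^{-1/2}$ and a remainder $s^\circ$. The former has at most $J$ jumps, and the latter has variation at most $J\ell^{-1/2}$. Fold these two sequences and $c$ as in §3.1.

Let $T$ consist of $1$, the last $r$ indices, and the jump times of the folded step sequence. Then $|T|\le J'$. If the two intervals compared by $a$ avoid $T$, then $y_a=z_a+s^\circ_a+c_a$, where $s_a^\circ$ and $c_a$ are the corresponding differences of $s^\circ$ and $c$. Summing over such $a$ at level $\nu$,
$$
\sum_a|s_a^\circ|\lesssim J\ell^{-1/2}h_\nu^{1/2}\lesssim J',\qquad \sum_ac_a^2\lesssim D\kappa^{-2}4^{-\beta\nu}. \tag{A.2}
$$
The first bound holds because $|s^\circ_a|$ is at most a constant times $h_\nu^{1/2}$ times the variation of $s^\circ$ on the two intervals.

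For the second, let $\Psi(h)=\sum_i(c_{i+h}-c_i)^2$ for the original $c$. Jensen's inequality bounds the level sum by a constant times $\max_{h\le2\lceil h_\nu\rceil}\Psi(h)$. As $\Psi^{1/2}$ is subadditive, $\Psi(h)\lesssim D\max\{(h/\ell)^{2\beta},(h/\ell)^2\}$. Now use $h_\nu/\ell\asymp2^{-\nu}/\kappa$.

Say that $a$ has *type I* if its intervals meet $T$ or if $|s_a^\circ|>1$. Say that it has *type II* if it is not of type I and $|c_a|>1$. Call both types *marked*. Level $\nu$ contains $O(J')$ differences of type I and $O(D\kappa^{-2}4^{-\beta\nu})$ of type II.

Define $x'_a$ and $x''_a$ by the following table.

| Difference $a$ | $x'_a$ | $x''_a$ |
|---|---|---|
| type I | $\tau(y_a)-\tau(z_a)$ | $0$ |
| type II | $0$ | $\tau(y_a)-\tau(z_a)$ |
| unmarked | $s_a^\circ$ | $c_a$ |

Put $e'=\sum_ax'_a\varphi_a$ and $e''=\sum_ax_a''\varphi_a$. On $\Omega_1$, unmarked differences satisfy $|y_a|\le\lambda/2+2\le\lambda$, so (i) holds. For type II, $|x_a''|\le2|c_a|$. Hence, at level $\nu$,
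$$
\sum_a|x'_a|\lesssim J'\lambda,\qquad\sum_a(x_a')^2\lesssim J'\lambda^2,\qquad\sum_a(x''_a)^2\lesssim\Gamma4^{-\beta\nu}. \tag{A.3}
$$

Let $\mathcal X$ contain the marked Haar vectors, together with the normalized indicators of the batches compared by a marked level-$0$ difference. This family is orthonormal, and its inner products with $Z$ determine every marked $z_a$. They also determine $Z_t$ for $t>m-r$, because every interval containing such a $t$ is marked. These last values determine every $y_a-z_a$. So $e'$ and $e''$ have the required form. There are $O(\log n)$ levels, so $|\mathcal X|\lesssim\Gamma$.

**Fourier bounds.** At level $\nu$, summation by parts gives
$$
\varphi_a(j)=\frac{\sum_t\alpha_{a,t}e^{-\mathrm i\omega_jt}}{(mh_\nu)^{1/2}(1-e^{-\mathrm i\omega_j})}, \tag{A.4}
$$
with at most three nonzero coefficients $\alpha_{a,t}$, each bounded. Within a level, the points $t$ are $h_\nu/2$-separated modulo $m$, and each is used at most twice. Also $|1-e^{-\mathrm i\omega_j}|\gtrsim j/m$ for $j\le m$, and $\|\psi_I\|_1\lesssim h_\nu^{1/2}$.

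It follows that $|\hat\psi_I(j)|^2\lesssim j^{-1}\min(x,1/x)$ with $x=h_\nu j/m$. Similarly, a normalized batch indicator has $|\hat\chi(j)|^2\lesssim K/j^2\le1/j$ for $j\ge K$. Each level contributes $O(\Gamma)$ vectors, and the sum over levels is geometric. This proves (ii).

For coefficients $x_a$ at a single level $\nu$, and for $R\ge K$, we claim that
$$
\sum_{R\le j\le m}\Big|\sum_ax_a\varphi_a(j)\Big|^2\lesssim\min\{1,2^\nu K/R\}\sum_ax_a^2 . \tag{A.5}
$$
If $R<2^\nu K$, then $\nu\ge1$ and this is Parseval's identity. Otherwise $R\ge m/h_\nu$. Then (A.4) and (F3) bound the sum over $R\le j<2R$ by a constant times
$$
(mh_\nu)^{-1}(m/R)^2R\sum_ax_a^2=(2^\nu K/R)\sum_ax_a^2 .
$$
Adding dyadic ranges of $j$ proves (A.5).

For $e'$, apply Parseval's identity to all Haar levels together and (A.5) to level $0$. By (A.3), the total is $O(J'\lambda^2\log n)=O(\Gamma)$. For $e''$, use $\min(1,x)\le x^\gamma$ in (A.5) and the triangle inequality across levels. The series $\sum_\nu2^{\nu(\gamma/2-\beta)}$ converges, which proves (iii).

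**The $\ell_1$ bound.** Suppose that a sequence $(A_j)_{j\in B_b}$ has supremum plus total variation at most $A$. Summation by parts and the usual bound on the Dirichlet kernel give, for every $t$,
$$
\|F_b(A_je^{-\mathrm i\omega_jt})_{j\in B_b}\|_1\lesssim A\,d_b^{1/2}\log n .
$$
On $B_b$, the supremum and variation of $g^{-1/2}$ are bounded, and those of $(1-e^{-\mathrm i\omega_j})^{-1}$ are $O\{m/(K\sqrt b)\}$. Apply the last display to the terms of (A.4). For $\nu\ge1$, apply it also to the terms of the defining sum of $\hat\psi_I$. With $x=2^{-\nu}\sqrt b$, the two resulting bounds give
$$
\|F_b\{\varphi_a(j)g(\omega_j)^{-1/2}\}_{j\in B_b}\|_1\lesssim b^{-1/2}\log n\cdot\min(x,1/x)^{1/2}.
$$
At level $0$ we have $x\ge1$, so the first bound suffices there. Summing with (A.3) gives $O(J'\lambda b^{-1/2}\log n)$, which proves (iv). ∎

### A.3 The pilot

Let $S_b$ be the frequency span of $B_b$; its length is $O(d_b/m)$. Define
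$$
\Lambda(g)=\sum_{j<K\text{ or }j=m}(g-f)^2(\omega_j)+\sum_b\frac{d_b^2}{m}\int_{S_b}\{(g-f)^2+(g'-f')^2\}.
$$

**Lemma A.2.** The pilot from either half is admissible with probability tending to one, and $\Lambda(\hat f)=o_p(1)$. The same holds when (3.1) is computed from the exact coefficients $\xi_j$.

*Proof.* Let $\tilde f$ be (3.1) with $\xi_j+e_j$ in place of $\tilde Y_j$. It agrees with (3.1) on $\Omega_1$. We show that, for $p=0,1$,
$$
\sup_\omega E|\tilde f^{(p)}(\omega)-f^{(p)}(\omega)|^2\lesssim\ell^{2p-2q}. \tag{A.6}
$$
The sum defining $\tilde f^{(p)}(\omega)$ has $O(m/\ell)$ terms, with weights $O(\ell^{1+p}/m)$. All its indices lie in $[K,2m-K]$.

First take $e=0$. The variance is $O(\ell^{2p+1}/m)=O(\ell^{2p-2q})$. Replacing the expected sum by an integral costs $O(\ell^{1+p}/m)$. The remaining bias is at most
$$
\sum_k|k|^p|\gamma_k|\,\Big|\int W(u)e^{\mathrm iku/\ell}du-1\Big|\lesssim\sum_k|k|^p|\gamma_k|\,|k/\ell|^{q-p}\lesssim\ell^{p-q}.
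$$

The perturbation adds a weighted sum of the terms $|e_j|^2+2\,\mathrm{Re}(\bar\xi_je_j)$. By Lemma A.1(iii), the squares contribute $O(\Gamma\ell^{1+p}/m)$.

For the cross terms, write $Z=LG$ with $G$ standard Gaussian. Let $\Pi$ be the orthogonal projection onto the span of $\{L^{\mathsf T}\chi:\chi\in\mathcal X\}$. The cross terms sum to $(\ell^{1+p}/m)\langle G,u\rangle$, where $u$ is a function of $\Pi G$ and $\|u\|^2\lesssim\Gamma$. Since $(I-\Pi)G$ is independent of $\Pi G$,
$$
E\langle G,u\rangle^2\lesssim\Gamma(E\|\Pi G\|^2+1)\lesssim\Gamma^2 .
$$
As $\Gamma\lesssim\ell^q$ and $m\asymp\ell^{2q+1}$, this proves (A.6).

The inequality $\|u\|_\infty^2\lesssim\|u\|_2^2+\|u\|_2\|u'\|_2$ now gives $E\|\tilde f-f\|_\infty^2\lesssim\ell^{1-2q}\to0$. The variation of $\tilde f$ on any $S_b$ is at most a constant times $(K/m)^{1/2}\|\tilde f'\|_2=o_p(1)$. Finally,
$$
E\Lambda(\tilde f)\lesssim K\ell^{-2q}+\ell^{2-2q}m^{-2}\sum_bK^3b^{-3/2}\lesssim\kappa+\kappa^3\to0 .
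$$
The exact coefficients correspond to $e=0$. ∎

### A.4 Regeneration

**Lemma A.3.** Let $g$ be deterministic and admissible. The law of the regenerated half is within $O\{\Lambda(g)^{1/2}\}+o(1)$, in total variation, of the law $P$ of its noise coefficients $(\xi_j)$.

*Proof.* **A law that regeneration preserves.** Let $2\sigma_b^2$ be the value of $f/g$ at the first frequency of $B_b$, so that $1/3\le\sigma_b^2\le1$. Let $Q$ be the Gaussian law with $E|\xi_j|^2=2\sigma_b^2g(\omega_j)$ on $B_b$ and $E|\xi_j|^2=g(\omega_j)$ outside the bins. These variances lie in $[1/(3M),3M]$.

We have $|(f/g)'|\lesssim|g-f|+|g'-f'|$. So (F1) and the Cauchy–Schwarz inequality on each $S_b$ give $\mathrm{TV}(P,Q)\lesssim\Lambda(g)^{1/2}$. It therefore suffices to show that, when the noise has law $Q$, the output is within $o(1)$ of $Q$.

Identify $\mathbb C^{d_b}$ with $\mathbb R^{2d_b}$. Under $Q$,
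$$
F_b\{\xi_jg(\omega_j)^{-1/2}\}_{j\in B_b}=\sigma_bG_b,
$$
where the $G_b$ are independent standard Gaussian vectors. If each radius $\rho_b$ were replaced by $\|\sigma_bG_b\|$, the output would have law $Q$ exactly. So we need only compare the laws of the two sequences of radii.

Complete $(G_b)$ to a standard Gaussian vector $G\in\mathbb R^m$ by adding the standardized coefficients $G_0$ outside the bins. Then $Z=LG$, where the singular values of $L$ are bounded above and below. Define $\Pi$ as in §A.3, and let $P_b$ be the coordinate projection onto bin $b$. Put
$$
p_b=F_b\{e_jg(\omega_j)^{-1/2}\}_{j\in B_b},\qquad A_b=\sum_i\min(p_{b,i}^2,\lambda^2),\qquad U_b=\|P_b\Pi G\|^2 .
$$
All three are functions of $\Pi G$.

Let $\mathcal B_b=\{i:|p_{b,i}|>\lambda/2\}$, and define
$$
\tilde p_{b,i}=\begin{cases}p_{b,i},&i\notin\mathcal B_b,\\ \tau(\sigma_bG_{b,i}+p_{b,i})-\tau(\sigma_bG_{b,i}),&i\in\mathcal B_b.\end{cases}
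$$
Let $\Omega$ be the intersection of $\Omega_1$ with $\{\max_{b,i}\sigma_b|G_{b,i}|\le\lambda/2\}$. Then $Q(\Omega)\to1$, and $\rho_b=\|\sigma_bG_b+\tilde p_b\|$ on $\Omega$. Put
$$
\Delta_b=\|\sigma_bG_b+\tilde p_b\|^2-\|\sigma_bG_b\|^2 .
$$

**Conditioning turns the perturbation into a shift.** First condition on $G_0$ and on the projection of each $G_b$ onto $V_b=P_b(\mathrm{range}\,\Pi)$. This fixes $\Pi G$, and hence every $p_b$ and $\mathcal B_b$.

Let $V_b'$ be the span of $V_b$, $p_b$ and the coordinate vectors indexed by $\mathcal B_b$. Lemma A.1(iii) gives $\sum_bA_b\lesssim\Gamma$, and $|\mathcal B_b|\le4A_b/\lambda^2$. Hence $\dim V'_b\lesssim\Gamma$, so $\dim V'_b\le d_b$ by (A.1).

Now condition also on the projection of each $G_b$ onto $V_b'$. This fixes $\tilde p_b\in V_b'$ and $\Delta_b$. The components of the $G_b$ orthogonal to the $V_b'$ remain independent standard Gaussian vectors.

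Conditionally, then, the variables $\|\sigma_bG_b\|^2$ are independent. Each is a constant plus $\sigma_b^2$ times a chi-squared variable with at least $d_b$ degrees of freedom. The perturbed squared radii are the same variables shifted by the constants $\Delta_b$. By (F2), the total variation distance between the two laws of radii is at most a constant times
$$
Q(\Omega^c)+\Big\{\sum_bE(\Delta_b^21_\Omega)/d_b\Big\}^{1/2}. \tag{A.7}
$$

**The size of the shifts.** On $\Omega$, each coordinate in $\mathcal B_b$ contributes $O(\lambda^2)$ to $\Delta_b$. Together they contribute $O(A_b)$.

Let $p_b^\circ$ be $p_b$ with these coordinates set to zero, so that $\|p_b^\circ\|^2\le A_b$. The other coordinates contribute
$$
\|p_b^\circ\|^2+2\sigma_b\langle\Pi G,p_b^\circ\rangle+2\sigma_b\langle(I-\Pi)G,p_b^\circ\rangle .
$$
The middle term is $O(U_b+A_b)$. Given $\Pi G$, the last term is centred Gaussian with variance $O(A_b)$. Thus
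$$
E(\Delta_b^21_\Omega)\lesssim E(A_b+U_b^2+A_b^2).
$$
We sum the three terms in turn.

First, $\sum_bA_b/d_b\lesssim\Gamma/\min_bd_b$.

Second, the Gram matrix of $\{L^{\mathsf T}\chi\}$ is bounded below, because $\mathcal X$ is orthonormal. By Lemma A.1(ii),
$$
EU_b=\mathrm{tr}(P_b\Pi)\lesssim\sum_{\chi\in\mathcal X}\|P_bL^{\mathsf T}\chi\|^2\lesssim\sum_{\chi\in\mathcal X}\sum_{j\in B_b}|\hat\chi(j)|^2\lesssim\Gamma/b .
$$
A nonnegative Gaussian quadratic form satisfies $EU_b^2\le3(EU_b)^2$. Hence
$$
\sum_bEU_b^2/d_b\lesssim(\Gamma^2/K)\sum_bb^{-3/2}\lesssim\Gamma^2/K.
$$

Third, let $E_b'$ and $E_b''$ be the sums of $|e_j'|^2$ and $|e_j''|^2$ over $B_b$. Use $\min\{(x+y)^2,\lambda^2\}\le2\min(x^2,\lambda|x|)+2y^2$ and Lemma A.1(iv) to obtain
$$
A_b\lesssim\min(E_b',\Gamma/\sqrt b)+E_b''.
$$
Since $d_b\asymp K/\sqrt b$, the first part contributes at most a constant times $(\Gamma/K)\sum_bE'_b\lesssim\Gamma^2/K$ to $\sum_bA_b^2/d_b$. For the second part, group the bins by $4^i\le b<4^{i+1}$. In group $i$ we have $d_b\gtrsim2^{-i}K$, and $\sum E_b''\lesssim\Gamma2^{-\gamma i}$ by Lemma A.1(iii). The contribution is therefore at most a constant times
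$$
(\Gamma^2/K)\sum_i2^{(1-2\gamma)i}\lesssim\Gamma^2/K .
$$

By (A.1), the bound (A.7) tends to zero. ∎

### A.5 Completion of the proof

The first pilot is a function of $Y^{-1}$, which is independent of $Y^{1}$. Condition on $Y^{-1}$ and apply Lemmas A.2 and A.3. The joint law of $Y^{-1}$ and the regenerated even coefficients is within $o(1)$ of a product law, under which the latter have exactly the noise distribution.

Under this product law, the second pilot is independent of $Y^{-1}$ and is computed from exact coefficients. Condition on those coefficients and apply the two lemmas again. The whole vector $(\xi^*_j)$ is then within $o(1)$ of $(\xi_j)$ in total variation. By §A.1, the theorem follows. ∎

## B Proofs of the impossibility results

### B.1 Proof of Theorem 4.2

We use a random mean that partly imitates a change in the spectrum. Matching the variance of a sparse mixture to that of a Gaussian law is familiar from the sparse vector model; see Comminges et al. (2021). Suppose that $\delta_n\to0$ along a subsequence, and work along it.

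**Construction.** Let $L=\lceil\ell\rceil$ and $k=\lfloor n/L\rfloor$. Let $u\in\mathbb R^L$ be a unit vector. It is constant in cases (a) and (b), and proportional to $\min(t,L-t)$ in case (c). Put $R_p=\sum_tu_tu_{t+p}$ and $\varrho_n=L^{-1}\sum_pR_p^2$. Then $\varrho_n$ converges to some $\varrho>0$.

Let $u^{(1)},\ldots,u^{(k)}$ be copies of $u$ on consecutive disjoint blocks. For a small fixed $\theta>0$, put $a=\theta\ell^{-q}$ and
$$
\mu=\sum_{i=1}^kw_iu^{(i)} .
$$
The $w_i$ are independent and symmetric, take values in $\{0,\pm A\}$, and have variance $a$. In cases (a) and (b), $A\le1/2$ is a small constant. In case (c), $A=a^{1/2}$.

In cases (a) and (b), with probability tending to one, at most $2\theta\ell^q/A^2$ of the $w_i$ are nonzero. Then $\mu$ has $O(\theta\ell^q/A^2)$ jumps, at least $\ell$ apart, and total variation $O(\theta\ell^{q-1/2}/A)$. In case (c), its linear interpolant has squared Hölder constant
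$$
O\{(a/L)(n/L)^{2\alpha}\}=O(\theta\ell^{4\alpha q-q-1}).
$$
So for small $\theta$, chosen after $A$, we have $\mu\in\mathcal M$ with probability tending to one. Let $Q$ be the law of $\mu$ plus independent standard white noise.

Put $H_1=a\sum_iu^{(i)}u^{(i)\mathsf T}$. Let $H_0$ be the Toeplitz matrix with entries $aR_{i-j}/(L\varrho_n)$; it is positive semidefinite. The matrix $I+H_0$ is the covariance of a moving average process. Its spectral density lies in $\mathcal F$ for small $\theta$, because $\sum_p(1+|p|)^q|\gamma_p|\le1+O(\theta)$.

Both matrices have operator norm $O(a)$, and
$$
\|H_1\|_F^2\to\theta^2,\qquad\mathrm{tr}(H_0H_1)\to\theta^2,\qquad\|H_0\|_F^2\to\theta^2/\varrho .
$$
Hence $\|H_0-H_1\|_F^2\to\theta^2(1-\varrho)/\varrho$, and in particular $\varrho\le1$.

**Distances.** Let $d(x)=\{2(1-e^{-x/16})\}^{1/2}$. Expanding the determinant formula for the Gaussian affinity gives
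$$
H\{N(0,I),N(0,I+H_0)\}\to d(\theta^2/\varrho),
$$
$$
H\{N(0,I+H_1),N(0,I+H_0)\}\to d\{\theta^2(1-\varrho)/\varrho\}.
$$

The laws $Q$ and $N(0,I+H_1)$ differ only in the $k$ independent coordinates along the $u^{(i)}$. Let $\phi$, $\phi_w$ and $\phi_a$ be the densities of $N(0,1)$, $w_1+N(0,1)$ and $N(0,1+a)$. The Hermite expansion and $a\le A^2\le1/4$ give
$$
\int\frac{(\phi_w-\phi_a)^2}{\phi}=\sum_{j\ge4,\ j\text{ even}}\frac{\{aA^{j-2}-(j-1)!!\,a^{j/2}\}^2}{j!}\le2a^2A^4 .
$$
Since $\phi_a\ge\phi/\sqrt{1+a}$, we obtain $H\{Q,N(0,I+H_1)\}\le2\theta A^2$ for large $n$.

**Contradiction.** A transformation with vanishing error sends $Q$ close to $N(0,I)$. It also sends $N(0,I+H_0)$ close to itself, because $0\in\mathcal M$. It cannot increase the Hellinger distance, so
$$
d(\theta^2/\varrho)\le d\{\theta^2(1-\varrho)/\varrho\}+2\theta\limsup_nA^2 .
$$
Divide by $\theta$ and let $\theta\to0$. This yields
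$$
(8\varrho)^{-1/2}\{1-(1-\varrho)^{1/2}\}\le2\limsup_nA^2 .
$$
The inequality is false in case (c), where $A\to0$, and in cases (a) and (b) for small $A$.

Finally, suppose that $(J+D)/\ell^q$ does not tend to zero. By Examples 2.1 and 2.2, along a subsequence $\mathcal M(J,D)$ contains a class of type (a), or of type (c) with $\alpha=\beta$. The argument above applies along that subsequence. ∎

### B.2 Proof of Theorem 4.3

The idea is that a successful transformation must nearly preserve the sample autocovariances up to lag $n^{1/(2q)}$. It then also preserves a narrow-band disturbance at some frequency.

Let $P=N(0,I)$. Suppose that $\Sigma$ is symmetric, with operator norm tending to zero and bounded Frobenius norm. The likelihood ratio $\mathcal L$ of $N(0,I+\Sigma)$ with respect to $P$ then has bounded moments of every fixed positive order, and
$$
\log\mathcal L=\tfrac12(X^{\mathsf T}\Sigma X-\mathrm{tr}\,\Sigma)-\tfrac14\|\Sigma\|_F^2+o_P(1). \tag{B.1}
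$$
Both facts follow by diagonalizing $\Sigma$. In particular, such laws are contiguous to $P$.

Suppose that $\delta_n\to0$ along a subsequence, and let $X^*$ be the output of a transformation with vanishing error. By appending a maximal coupling, we may assume that $X^*\sim P$ exactly when $X\sim P$. This changes the output with probability $o(1)$ under $P$, and hence under every contiguous law.

**Autocovariances are preserved.** Let $L=\lfloor n^{1/(2q)}\rfloor$ and
$$
T_k(x)=n^{-1/2}\sum_{t=1}^{n-k}x_tx_{t+k},\qquad1\le k\le L.
$$
Take any sequence $k=k_n\le L$. For a small fixed $\theta>0$, the density $1+2\theta n^{-1/2}\cos k\omega$ lies in $\mathcal F$. Let $\mathcal L$ be its likelihood ratio. All expectations below are taken with $X\sim P$.

Under this alternative, the density of the output with respect to $P$ is $E\{\mathcal L(X)\mid X^*\}$. Therefore $E\{\mathcal L(X)\mid X^*\}-\mathcal L(X^*)\to0$ in $L^1$. By the bounded fourth moments, it also tends to zero in $L^2$. As $X$ and $X^*$ have the same law,
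$$
E\{\mathcal L(X)-\mathcal L(X^*)\}^2=2E\big[\mathcal L(X^*)\,[\mathcal L(X^*)-E\{\mathcal L(X)\mid X^*\}]\big]\to0 .
$$
By (B.1), $\log\mathcal L=\theta T_k-\theta^2/2+o_P(1)$, which is tight. So $T_k(X)-T_k(X^*)\to0$ in probability. The fourth moments of $T_k$ are bounded and $k_n$ was arbitrary, so
$$
\max_{k\le L}E\{T_k(X)-T_k(X^*)\}^2\to0. \tag{B.2}
$$

**A narrow band is preserved.** Put
$$
S_\omega=L^{-1/2}\sum_{k=1}^L(1-k/L)\cos(k\omega)\,T_k .
$$
Average over $\omega\in[0,\pi]$, and use (B.2) and the orthogonality of the cosines. This shows that there is $\omega=\omega_n$ for which $S_\omega(X)-S_\omega(X^*)\to0$ in $L^2$.

Under $P$, the $T_k$ are uncorrelated with variances $1-k/n$. The sequence $(1-|k|/L)_+^2$ is positive definite, so
$$
\sum_{k=1}^L(1-k/L)^2\cos^2(k\omega)\ge L/6-O(1).
$$
Along a further subsequence, $\mathrm{var}(S_\omega)\to\sigma^2\ge1/6$. Also $S_\omega$ is a Gaussian quadratic form whose operator norm tends to zero. Hence $S_\omega(X)$ converges in law to $N(0,\sigma^2)$.

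Now let $\mu\sim N(0,\Sigma)$, where
$$
\Sigma_{ij}=(\eta/2)(nL)^{-1/2}(1-|i-j|/L)_+\cos\{(i-j)\omega\}.
$$
This matrix is positive semidefinite, with operator norm $O\{(L/n)^{1/2}\}$ and bounded Frobenius norm. Its trace is asymptotic to $(\eta/2)n^{(2q-1)/(4q)}$. Thus $\mu\in\mathcal M$ with probability tending to one.

Adding standard white noise to $\mu$ gives the law $Q=N(0,I+\Sigma)$. Under $Q$, the output is therefore within $o(1)$ of $P$, so $S_\omega(X^*)$ converges in law to $N(0,\sigma^2)$. By contiguity, so does $S_\omega(X)$.

However, the linear term of (B.1) for $Q$ equals $(\eta/2)S_\omega(X)+o_P(1)$. By Le Cam's third lemma, $S_\omega(X)$ converges under $Q$ to $N(\eta\sigma^2/2,\sigma^2)$. This is a contradiction. ∎
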